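# Maximum Weight Matchings in Dense General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum weight matching in general graphs with $n$ vertices, $m$ edges and integer weights of absolute value at most $C$. For large weights, the $\sqrt n\,m$ scaling bound of Gabow and Tarjan has improved only by logarithmic factors since 1991, although the bipartite case and the unweighted case now have much faster algorithms.

We give a randomized algorithm that always finds a maximum weight matching, or a maximum weight perfect matching, in $O(nm^{2/3}\log^2 n\,\log(nC))$ expected time. This is a polynomial improvement whenever $m\ge n^{3/2+\delta}$ for a constant $\delta>0$. On complete graphs it lowers the exponent of $n$ from $5/2$ to $7/3$. The algorithm runs the classical primal-dual search after adding small bonuses to the weights of a few random edges. The bonuses keep most edges far from tight, so that the search rarely needs to look at them. Our main lemma shows that they have little effect on the cost of leaving any set of vertices unmatched.

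**Keywords and phrases** weighted matching, general graphs, cost scaling, random sampling

## 1 Introduction

The *maximum weight matching (MWM)* problem asks for a heaviest set of vertex-disjoint edges in an undirected graph $G=(V,E)$ with integer edge weights. In the *maximum weight perfect matching (MWPM)* problem the edges must also cover every vertex. We write $n=|V|$ and $m=|E|$, and let $C$ bound the absolute values of the weights.¹

Edmonds [9] gave the first polynomial algorithm for these problems, and Gabow [10] implemented it in $O(n(m+n\log n))$ time. Gabow and Tarjan [11] used scaling to obtain $\tilde O(\sqrt n\,m\log(nC))$. Duan, Pettie and Su [8] removed the extra logarithmic factors and obtained $O(\sqrt n\,m\log(nC))$. To our knowledge this is the best previous bound with logarithmic dependence on $C$.

Several special cases have moved well past this bound. Weighted bipartite matching is a minimum cost flow problem, and can be solved in almost-linear time [3] and, by a recent preprint, in near-linear time [21]. Combinatorial $n^{2+o(1)}$ algorithms are also known for bipartite matching and for flows [4, 2, 13]. For general graphs, another recent preprint [19] finds a maximum cardinality matching in $m^{1+o(1)}$ time. Together with the reductions of [20, 16], this solves MWM in $Cm^{1+o(1)}$ time. Cygan, Gabow and Sankowski [6] solve both problems in $\tilde O(Cn^\omega)$ time. None of these results improves on $n^{5/2}$ for a dense general graph with $C\ge\sqrt n$.

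The factor $\sqrt n$ comes from a two-phase argument. Goldberg, Kaplan, Hed and Tarjan [12] showed that this argument, applied to classical cost scaling, accounts for the scaling bounds for unit-capacity flows and bipartite matching. For matching, $\lambda$ linear-time iterations leave $O(n/\lambda)$ vertices unmatched, and each of these costs one more linear-time search. The two terms balance at $\lambda=\sqrt n$.

In this paper we keep the two phases and the classical search procedures, and make an iteration cheaper than reading the graph. This lets us take $\lambda\approx m^{1/3}$.

▶ **Theorem 1.** *There is a randomized algorithm that always solves MWM and MWPM correctly in general graphs, and runs in $O(nm^{2/3}\log^2 n\,\log(nC))$ expected time.*

In particular, we obtain the following:

- A polynomial improvement over $\sqrt n\,m\log(nC)$ for every $m\ge n^{3/2+\delta}$. For $m=O(n^{3/2})$ we obtain no improvement.
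- An $O(n^{7/3}\log^2 n\,\log(nC))$ expected time bound for minimum weight perfect matching in a complete graph.
- The same $n^{7/3}$ bound for a maximum weight matching of a prescribed size, which is the non-bipartite version of the imperfect assignment problem of [12].

The algorithm uses neither matrix multiplication nor interior point methods. An edge of slack $s$ can be ignored for about $s/2$ iterations, so it is enough to keep most slacks large. We do this by adding a bonus of size $s$ to a random $1/(\lambda s)$ fraction of the edges, for a range of values of $s$. These bonuses can change the optimal value by much more than the error that a scale allows. We show in Section 4 that they cannot substantially increase the *cost of leaving a set of vertices unmatched*, and in Section 3 that this is all the scaling needs. Section 5 gives the reductions that complete the proof of Theorem 1.

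Several ingredients come from earlier work. From [8] we take the idea of dissolving large blossoms, treating small ones separately, and postponing a few unmatched vertices to the end. Subtracting vertex duals from the weights goes back to the decomposition theorems of [17, 20, 16]. That a solution feasible for a random sample violates few constraints is the principle behind $\varepsilon$-nets and Clarkson's algorithm [15, 5], and Assadi [1] used it for matchings. Examining different edges at different rates is central to weighted push-relabel [2]. Our analysis uses the canonical duals of [6], and it counts vertices in potential levels, as does the proof of the $n^{2/3}$ bound in [12]. The new parts are the bonus scheme and its sensitivity analysis.

¹ We assume that $C\ge 2$, that $G$ is simple and has no isolated vertices, and that arithmetic on $O(\log(nC))$-bit numbers and drawing a random number take constant time. Logarithms are to base two.

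## 2 Definitions and Notation

For a function $f$ and a set $S$ we write $f(S)=\sum_{a\in S}f(a)$. Given a matching $M$, we let $\mathrm{free}(M)$ be the set of vertices that it does not cover. For real edge weights $x$, let $\nu(x)$ be the maximum weight of a matching. Let $\nu(x,U)$ be the maximum weight of a matching that leaves every vertex of $U$ free. We define
$$\mathrm{loss}(x,U)=\nu(x)-\nu(x,U).$$

A single vertex is a *trivial blossom*. If an odd number, at least three, of disjoint blossoms are joined in a cycle by edges, then their union $B$ is a *blossom*. Its edge set $E_B$ consists of the joining edges and the edge sets of its constituents. The graph $(B,E_B)$ is connected. For every $v\in B$ it has a perfect matching of $B-v$ with $\lfloor|B'|/2\rfloor$ edges inside each sub-blossom $B'$.

Let $\Omega$ be a laminar family of nontrivial blossoms. We call the edges of $\bigcup_{B\in\Omega}E_B$ *blossom edges*. Given $y:V\to\mathbb R$ and $z:\Omega\to\mathbb R_{\ge0}$, we define
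$$yz(u,v)=y(u)+y(v)+\sum_{B\ni u,v}z(B),\qquad \mathrm{val}(y,z)=y(V)+\sum_{B\in\Omega}z(B)\lfloor|B|/2\rfloor .$$
Every matching $N$ satisfies
$$yz(N)+y(\mathrm{free}(N))\le \mathrm{val}(y,z),\tag{1}$$
with equality if $N$ has $\lfloor|B|/2\rfloor$ edges inside every $B\in\Omega$. The *slack* of an edge $e$ is $yz(e)-x(e)$.

Let the weights be even integers. A *state* is a tuple $(M,\Omega,y,z)$ in which $y$ is integral, $z$ is even and is positive on maximal blossoms, and the matching $M$ contains $\lfloor|B|/2\rfloor$ edges of $E_B$ for every $B\in\Omega$.

- A state is *exact* if all slacks are nonnegative, and matched edges and blossom edges have slack zero.
- A state is *relaxed* if all slacks are at least $-2$, and matched edges and blossom edges have slack at most zero.

We use three known facts. The first two describe the standard search procedures.

▶ **Fact 2** (Edmonds' search [9, 10]). *Suppose we are given an exact state.*

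*(a) Suppose that $y\ge a\ge0$ everywhere and $y=a$ on all free vertices. In $O(n(m+n\log n))$ time we can compute an exact state with $y\ge0$ everywhere and $y=0$ on all free vertices. Its matching has maximum weight, and no value $yz(u,v)$ drops by more than $2a$.*

*(b) If the graph has a perfect matching and $k$ vertices are free, we can compute a maximum weight perfect matching in $O(k(m+n\log n))$ time.*

▶ **Fact 3** (one scaling iteration [11, 7, 8]). *Given a relaxed state in which all free vertices have the same value of $y$, we can compute a new relaxed state in $O(m+n)$ time, with the following properties. Matched vertices stay matched. Every $y(v)$ changes by at most $1$, and it drops by $1$ if $v$ stays free. The values of $z$ change by $\pm2$ on a family of disjoint blossoms, and nowhere else. Every $yz(u,v)$ changes by at most $2$.*

Here a set outside $\Omega$ is regarded as having $z=0$. The procedure of Fact 3 is called `SearchOne` in [8].

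▶ **Fact 4** (canonical duals, see [6]). *In a complete graph with an odd number of vertices and real weights, there are $\Omega$, $y$ and $z\ge0$ such that the whole vertex set belongs to $\Omega$, all slacks are nonnegative, and blossom edges have slack zero.*

To obtain these duals, run Edmonds' perfect matching algorithm until one vertex is free, and continue its search. In a complete graph every dual adjustment is finite until all vertices lie in one blossom.

## 3 Scaling Framework

In this section and the next we solve MWPM in a graph that has a perfect matching and satisfies $m\ge200n^{3/2}$. Thus $n$ is even and $\log n\ge17$. Let $\lambda=\lceil m^{1/3}\rceil$, and let $\sigma$ be the largest power of two that is at most $\lambda^2/(32n)$. We have
$$1\le\sigma\le\lambda\le n,\qquad \sigma\le n/2,\qquad \lambda^2\le m\le\lambda^3<64\,n\lambda\sigma .$$

We first replace each weight $w(e)$ by $2\big(nD(w(e)+nC+1)+\xi(e)\big)$. Here $D=100n^7$, and the $\xi(e)$ are independent and uniform in $\{0,\dots,D-1\}$. Every maximum weight matching for the new weights is perfect, and is optimal for the original problem. From now on $w$ denotes the new weights. They are even and have $O(\log(nC))$ bits.

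For a *potential function* $p:V\to\mathbb R$, the *reduced weight* of an edge is $w_p(u,v)=w(u,v)-p(u)-p(v)$. We say that weights $x$ are *$\rho$-bounded* if every connected component formed by the edges with $x(e)>\rho$ has at most $\lambda$ vertices.

We call $q:V\to\mathbb R_{\ge0}$ a *$\gamma$-cover* of $x$ if it satisfies two conditions:

1. Every component formed by the edges with $x(u,v)>q(u)+q(v)$ has at most $\lambda$ vertices.
2. Every matching $N$ satisfies $x(N)+q(\mathrm{free}(N))\le\nu(x)+\gamma$.

We obtain covers from the following observation. Suppose that $q\ge0$, that $z$ is supported on blossoms with at most $\lambda$ vertices, and that $qz(e)\ge x(e)$ for all $e$. Then by (1), $q$ is a $(\mathrm{val}(q,z)-\nu(x))$-cover of $x$.

**Algorithm 1** The scaling algorithm.

```
function MATCH(G, w)
    p ← 0
    ε ← the least power of two with ε ≥ 2 and 8λε ≥ max w
    while ε ≥ 2 do p ← REFINE(ε, p), ε ← ε/2
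    end while
    return FINISH(p)
end function

function REFINE(ε, p)
    x ← w_p/ε,  b ← 0
    for s = 1, 2, 4, ..., σ do
        repeat ⌈m/(λs)⌉ times
            draw an edge e uniformly at random
            b(e) ← max(b(e), s)
    end for
    q ← FIND-COVER(x + b)
    return p + ε·max(q − 2λ, 0)
end function
```

Algorithm 1 describes the method. We call one execution of `refine` a *scale*, and there are $O(\log(nC))$ scales. We call $b(e)$ the *bonus* of $e$, and $s$ the *size* of a draw. The draws are independent. Only the potentials pass from one scale to the next.

The analysis rests on Lemmas 5 and 6. We prove the first in Section 3.1 and the second in Section 4.

▶ **Lemma 5.** *If $x$ is $8\lambda$-bounded, then `find-cover` always returns an integral $7n$-cover of $x+b$. Its expected running time is $O(n\lambda^2\log^2n)$.*

▶ **Lemma 6.** *If $x$ is $8\lambda$-bounded, then with probability at least $1-n^{-10}$, every $U\subseteq V$ satisfies*
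$$\mathrm{loss}(x+b,U)\le\mathrm{loss}(x,U)+\lambda|U|+6n\log n .$$

The next two lemmas show that each scale halves the range of the reduced weights, at the price of a few free vertices.

▶ **Lemma 7.** *At the start of every scale, $w_p$ is even and $8\lambda\epsilon$-bounded. After the last scale it is even and $8\lambda$-bounded.*

**Proof.** The claim holds initially. Consider a scale that changes $p$ to $p'$. If $x(u,v)\le q(u)+q(v)$, then $w_{p'}(u,v)\le4\lambda\epsilon$. The remaining edges form components with at most $\lambda$ vertices, because $q$ is a cover of $x+b\ge x$. Potentials change by multiples of $\epsilon\ge2$, and the last scale has $\epsilon=2$. ◀

Let $K(p)$ be the largest number of free vertices in a maximum weight matching for $w_p$. Initially $K(p)=0$.

▶ **Lemma 8.** *If a scale changes $p$ to $p'$, then with probability at least $1-n^{-10}$ we have $K(p')\le K(p)+14n\log n/\lambda$.*

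**Proof.** Assume that the event of Lemma 6 holds. Let $\delta=p'-p\ge0$. Let $M'$ be any maximum weight matching for $w_{p'}$, and let $U=\{v\in\mathrm{free}(M')\mid\delta(v)>0\}$. Among the maximum weight matchings for $w_p$, choose $M$ to minimize $|M\triangle M'|$.

We first bound $|U|$. For every matching $N$ we have $w_{p'}(N)=w_p(N)-\delta(V)+\delta(\mathrm{free}(N))$. So $w_{p'}(M')\ge w_{p'}(M)$ implies $\delta(U)\ge w_p(M)-w_p(M')$. Dividing by $\epsilon$, we get
$$q(U)-2\lambda|U|\ge\mathrm{loss}(x,U).$$
Since $q$ is a nonnegative $7n$-cover of $x+b$, we also have
$$q(U)\le\mathrm{loss}(x+b,U)+7n\le\mathrm{loss}(x,U)+\lambda|U|+6n\log n+7n .$$
It follows that $|U|\le7n\log n/\lambda$.

Next we show that every component $Z$ of $M\triangle M'$ meets $U$. Otherwise $\delta$ vanishes on the vertices of $Z$ that are free in $M'$, so
$$w_p(M'\cap Z)-w_p(M\cap Z)\ge w_{p'}(M'\cap Z)-w_{p'}(M\cap Z)\ge0 .$$
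Then $M\triangle Z$ has maximum weight for $w_p$ and is closer to $M'$, a contradiction. So there are at most $|U|$ components, and $M'$ has at most $2|U|$ more free vertices than $M$. ◀

We prove the following lemma in Section 3.2.

▶ **Lemma 9.** *The `finish` method always returns a maximum weight perfect matching. Its expected running time is $O(n^2\log n+n\lambda^2+m\,\mathbb E[K(p)])$, where $p$ is the final potential function.*

Since $K(p)\le n$ always holds, Lemma 8 gives $\mathbb E[K(p)]=O(n\log n\log(nC)/\lambda)$. By Lemmas 5, 7 and 9, the expected running time of Algorithm 1 is
$$O\big((n\lambda^2\log^2n+(nm/\lambda)\log n)\log(nC)\big)=O(nm^{2/3}\log^2n\,\log(nC)).$$

### 3.1 Find Cover

Both `find-cover` and `finish` begin with a procedure `start`$(x,a)$. Its input is an integer $a\ge0$ and even, $2a$-bounded weights $x$. In each component formed by the edges with $x(e)>2a$, it solves MWM for the weights $x-2a$. It does so by Fact 2(a), starting from the empty matching and a constant $y$. It sets $y=0$ on the other vertices, and then adds $a$ to every $y(v)$.

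The result is an exact state for $x$ on all of $G$, with $y\ge a$ everywhere and $y=a$ on free vertices. Its blossoms have at most $\lambda$ vertices. A component with $j$ vertices takes $O(j^3)$ time, so the total time is $O(m+n\lambda^2)=O(n\lambda^2)$.

The `find-cover` method rounds $x+b$ up to even integers $\tilde x$. These weights are $10\lambda$-bounded. It calls `start`$(\tilde x,5\lambda)$ and then performs $5\lambda$ iterations of Fact 3. It returns
$$q(v)=y(v)+1+\tfrac12\sum_{B\ni v,\ |B|>\lambda}z(B).$$
To run the iterations quickly we need the following consequence of the bonuses.

▶ **Lemma 10.** *With probability at least $1-2^{-n}$, for every relaxed state for $\tilde x$ and every $d\ge1$, only $O(n\lambda d\log n)$ edges have slack at most $d$.*

**Proof.** Fix a size $s$, and consider the sets $X=\{e\mid yz(e)<x(e)+s-2\}$. There are at most $n^{2n}$ laminar families of odd sets. For each of them, $X$ is determined by the signs of $m$ affine functions of at most $2n$ variables. So there are $n^{O(n)}$ possible sets $X$, and this collection does not depend on the draws.

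All draws of size $s$ miss a fixed set $X$ with probability at most $\exp(-|X|/(\lambda s))$. By a union bound, with the stated probability, every possible set that is missed has $O(n\lambda s\log n)$ edges, for every $s$.

In a relaxed state, an edge drawn with size $s$ has $yz(e)\ge\tilde x(e)-2\ge x(e)+s-2$. So the set $X$ of this state is missed. It contains every edge with no bonus and slack at most $s-4$. Only $O(m/\lambda)=O(n\lambda)$ edges have a bonus.

If $d+4\le\sigma$, we apply this with the least power of two $s\ge d+4$. Otherwise the claim follows from $m<64n\lambda\sigma$. ◀

**Proof of Lemma 5.** At the end of the iterations, $y\ge0$ everywhere and $y=0$ on free vertices. By (1),
$$\mathrm{val}(y,z)=yz(M)\le\tilde x(M)\le\nu(x+b)+n .$$
There are at most $n/\lambda$ disjoint blossoms with more than $\lambda$ vertices. So the total $z$-value of such blossoms starts at zero and ends at most $5\lambda\cdot2n/\lambda=10n$.

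Let $z'$ be the restriction of $z$ to the other blossoms. Then $qz'(e)\ge yz(e)+2\ge x(e)+b(e)$ for every edge, and $\mathrm{val}(q,z')\le\mathrm{val}(y,z)+n+5n$. Hence $q$ is a $7n$-cover.

For the implementation, number the iterations from $0$, and let $2^J$ be the least power of two that is at least $5\lambda$. We keep lists $L_0,\dots,L_J$. Before every iteration whose number is divisible by $2^j$, we rebuild $L_j$ as the set of edges of slack at most $2^{j+1}$. We process the lists in decreasing order of $j$.

The list $L_J$ is built once, from $E$. For $j<J$ it suffices to scan $L_{j+1}$. Indeed, that list was built at most $2^j$ iterations earlier, and a slack changes by at most $2$ per iteration. After $O(n)$ preprocessing per iteration, we can evaluate a slack in constant time with a nearest common ancestor query in the blossom forest [14].

We apply Fact 3 to the subgraph $(V,L_0)$, which contains all matched edges and blossom edges. The other edges have slack at least $3$ before the iteration and at least $1$ after it. So the new state is relaxed on all of $G$.

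Under the event of Lemma 10, the $O(\lambda/2^j)$ rebuilds of $L_j$ take $O(n\lambda2^j\log n)$ time each, and each iteration takes $O(n\lambda\log n)$ time. The total is $O(n\lambda^2\log^2n)$. If the event fails, the time is $O(m\lambda\log n)$, which contributes negligibly to the expectation. ◀

### 3.2 Finish

The `finish` method calls `start`$(w_p,4\lambda)$, which is valid by Lemma 7. Let $H$ be the set of edges of slack at most $8\lambda$. The method applies Fact 2(a) to $(V,H)$. It then adds $p$ to $y$ and applies Fact 2(b) to $G$ with the weights $w$. The perturbation $\xi$ ensures that $H$ is small.

▶ **Lemma 11.** *With probability at least $1-4^{-n}$, for all $\Omega$, $y$ and $z$, fewer than $4n$ edges satisfy $|yz(e)-w(e)|\le8\lambda$.*

**Proof.** Fix $\Omega$ and a set $F$ of $4n$ edges. The values $yz(e)$ for $e\in F$ are linear forms in at most $2n$ variables. Choose among them a basis $F_0$ of maximum volume. By Cramer's rule, every other form is a combination of the basis with coefficients in $[-1,1]$.

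Suppose that all edges of $F$ satisfy the inequality for some $y$ and $z$. Then each $w(e)$ with $e\in F\setminus F_0$ is within $8\lambda(2n+1)$ of a number determined by the weights on $F_0$. This has probability at most $(25n^2/D)^{2n}$. The union bound over at most $n^{2n}$ families and $n^{8n}$ sets $F$ gives the lemma. ◀

**Proof of Lemma 9.** In the application of Fact 2(a), no slack drops by more than $8\lambda$. So the resulting state is exact on all of $G$. Its matching has maximum weight for $w_p$ and therefore has at most $K(p)$ free vertices. Adding $p$ to $y$ gives an exact state for $w$. Fact 2(b) then finds an optimal perfect matching in $O(mK(p))$ time.

By Lemma 11, applied to $p+y$, we have $|H|<4n$ except with probability $4^{-n}$. So the application of Fact 2(a) takes $O(n^2\log n)$ expected time. ◀

## 4 Sensitivity to the Bonuses

In this section we prove Lemma 6. For a fixed set $U$, we exchange edges between an optimal matching for $x+b$ and an optimal matching for $x$ that leaves $U$ free. The exchange follows at most $|U|$ paths and loses the bonuses on them. We sort the vertices into $n/\lambda$ levels and shortcut each path so that it pays once per level. Few edges avoid all levels, so few draws do.

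The levels themselves depend on the draws. To control this dependence we need covers that respond only slightly to a single weight. We construct them in Section 4.1.

▶ **Lemma 12.** *There is a map $Q$ from edge weights to vertex functions with the following properties.*

*(i) If $x$ is $\rho$-bounded, where $\rho\ge0$, then $Q(x)$ is a $\frac{\rho n}{2\lambda}$-cover of $x$.*

*(ii) If $x$ and $x'$ differ on only one edge, by at most $\delta$, then $Q(x)$ and $Q(x')$ differ by at most $3\delta$ at every vertex.*

Fix $8\lambda$-bounded weights $x$ and a nonempty set $U$. Let $\hat x$ equal $x+b$ on the edges disjoint from $U$ and zero on the others. Then $\hat x$ is $10\lambda$-bounded, and $\nu(\hat x)=\nu(x+b,U)$. We define
$$g=Q(x),\qquad h=Q(\hat x),\qquad \Delta=g-h .$$
Thus $g$ is a $4n$-cover of $x$ and $h$ is a $5n$-cover of $\hat x$. For $1\le j\le n/\lambda$, the *level* $t_j$ is the $(j\lambda)$-th smallest value of $\Delta$, counting repetitions.

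For a draw $i$, let $h^i$, $\Delta^i$ and $t^i_j$ be the same objects computed with that draw omitted. By Lemma 12,
$$|\Delta(v)-\Delta^i(v)|\le3\sigma,\qquad|t_j-t^i_j|\le3\sigma .\tag{2}$$

We call draw $i$ *bad* if its edge is disjoint from $U$ and, for one of the two orderings $(u,v)$ of its endpoints, one of the following holds:

- (B1) $x(u,v)>g(u)+g(v)$.
- (B2) $x(u,v)>h^i(u)+h^i(v)$.
- (B3) The interval $[\Delta^i(u),\ \sigma-\Delta^i(v)]$ is nonempty and contains no level $t^i_j$.

Let $\beta$ be the total size of the bad draws.

▶ **Lemma 13.** $\mathbb E[\beta]\le4n\log n$.

**Proof.** Condition on all draws other than $i$. This fixes the set of edges that would make draw $i$ bad. By the first condition in the definition of a cover, (B1) and (B2) each hold for at most $n\lambda/2$ edges disjoint from $U$.

For a fixed $v$, the vertices $u$ that satisfy (B3) have $\Delta^i(u)\le\sigma-\Delta^i(v)$. They also lie strictly above every level that is at most $\sigma-\Delta^i(v)$. There are fewer than $\lambda$ such vertices. So draw $i$ is bad with probability at most $2n\lambda/m$.

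There are at most $2m/(\lambda s)$ draws of size $s$, and they contribute at most $4n$ to the expectation. There are at most $\log n$ sizes. ◀

▶ **Lemma 14.** *For every outcome of the draws,*
$$\mathrm{loss}(x+b,U)\le\mathrm{loss}(x,U)+9n+\beta+\lambda|U|/2 .$$

**Proof.** Let $M$ be a maximum weight matching for $x+b$. Let $N$ be a matching that attains $\nu(x,U)$ and leaves $U$ free. We construct two matchings $A$ and $B$, where $A$ leaves $U$ free. Since $h$ and $g$ are covers, the quantity
$$\Phi=(x+b)(A)+h(\mathrm{free}(A))+x(B)+g(\mathrm{free}(B))$$
is at most $\nu(x+b,U)+\nu(x)+9n$. So it suffices to achieve
$$\Phi\ge(x+b)(M)+x(N)-\beta-\lambda|U|/2 .\tag{3}$$

Every component of $M\triangle N$ that meets $U$ is a path with an end in $U$. Direct each of these at most $|U|$ paths arbitrarily. Start with $A=M$ and $B=N$, and swap the edges of $A$ and $B$ along these paths. Now $A$ leaves $U$ free. Compared with $(x+b)(M)+x(N)$, we have lost only the bonuses of the edges of $M$ on the paths.

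Consider such an edge $e=(u,v)$, directed along its path, with $b(e)>0$. Let $i$ be a draw of $e$ whose size is $b(e)$. We distinguish three types.

1. The edge $e$ meets $U$, or draw $i$ is bad. The bonuses of these edges total at most $\sigma|U|+\beta$.
2. The edge is not of type 1, and $g(u)+g(v)\ge x(e)+b(e)$. If we delete $e$ from $B$, then its two free endpoints make up for the loss.
3. The edge is of neither type.

For an edge of type 3, the failure of (B2) gives $g(u)+g(v)<x(e)+\sigma\le h^i(u)+h^i(v)+\sigma$. So the interval in (B3) is nonempty, and it contains some $t^i_j$. We *label* $e$ with such an index $j$. By (2) and the failure of (B1),
$$\Delta(u)\le t_j+6\sigma,\qquad\Delta(v)\le7\sigma-t_j,\qquad x(e)+b(e)\le g(u)+g(v)+\sigma .\tag{4}$$

Now walk along one of the paths. Let $e_1=(u_1,v_1)$ be the next edge of type 3, and let $e_2=(u_2,v_2)$ be the last edge on the path with the same label. If $e_1=e_2$, we accept a loss of at most $\sigma$.

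Otherwise we undo the swap on the part of the path between $v_1$ and $u_2$, and delete $e_1$ and $e_2$ from $B$. Both $A$ and $B$ remain matchings, and $A$ still leaves $U$ free. The edges of $M$ between $v_1$ and $u_2$ return to $A$ and regain their bonuses. The vertices $v_1,u_2$ become free in $A$, and $u_1,v_2$ become free in $B$. By (4), the loss on this whole stretch is at most
$$(x+b)(e_1)+(x+b)(e_2)-g(u_1)-g(v_2)-h(v_1)-h(u_2)\le2\sigma+\Delta(v_1)+\Delta(u_2)\le15\sigma .$$

In either case we continue the walk after $e_2$, and this label does not occur again on the path. After all the walks, we delete the edges of type 2 that are still in $B$.

There are at most $n/\lambda$ labels. Since $g,h\ge0$, the total loss is at most
$$\beta+|U|(\sigma+15\sigma n/\lambda)\le\beta+16\sigma n|U|/\lambda\le\beta+\lambda|U|/2 .$$
This proves (3). ◀

**Proof of Lemma 6.** The claim is trivial for $U=\emptyset$. For a fixed nonempty $U$, Lemmas 13 and 14 give
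$$\mathbb E[\mathrm{loss}(x+b,U)]\le\mathrm{loss}(x,U)+\lambda|U|/2+5n\log n .$$

Changing one draw of size $s$ lowers one weight by at most $s$ and raises another by at most $s$. So it changes $\mathrm{loss}(x+b,U)$ by at most $2s$. The squares of these bounds sum to at most
$$\sum_s4s^2\cdot\frac{2m}{\lambda s}\le\frac{16m\sigma}{\lambda}.$$

Let $a=\lambda|U|/2+n\log n$, so that $a^2\ge2\lambda|U|\,n\log n$. By McDiarmid's inequality [18], $\mathrm{loss}(x+b,U)$ exceeds its expectation by more than $a$ with probability at most
$$\exp\Big(-\frac{2a^2\lambda}{16m\sigma}\Big)\le\exp\Big(-\frac{\lambda^2n|U|\log n}{4m\sigma}\Big)\le n^{-16|U|}.$$
The last step uses $\sigma\le\lambda^2/(32n)$ and $m\le n^2/2$. There are at most $n^k$ sets of size $k$, so the lemma follows by a union bound. ◀

### 4.1 Stable Covers

**Proof of Lemma 12.** Replace $x$ by $\max(x,0)$. Add a new vertex $r$, and extend $x$ by zeros to the complete graph on $V^+=V\cup\{r\}$. A cover of these weights on $V$ is also a cover of the original ones. Below, $\nu$ and $\mathrm{loss}$ refer to matchings within $V$.

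Let $\mu(v)=\mathrm{loss}(x,\{v\})\ge0$ for $v\in V$, and let $\mu(r)=0$. Define $\phi(u,v)=x(u,v)-\mu(u)-\mu(v)$. For $v\in V$, let $\theta(v)$ be the largest $t$ such that the component of $v$ in the graph $\{\phi\ge t\}$ contains $r$ or has more than $\lambda$ vertices. We define $Q(x)=q$, where
$$q(v)=\mu(v)+\theta(v)/2 .$$
Since $\theta(v)\ge\phi(v,r)=-\mu(v)$, we have $q\ge0$.

Suppose that one weight changes by at most $\delta$. Then $\nu(x)$ and $\nu(x,\{v\})$ both move in the same direction by at most $\delta$, so $\mu(v)$ changes by at most $\delta$. Hence $\phi$ and $\theta$ change by at most $3\delta$. This proves (ii).

For (i), apply Fact 4 to $V^+$ to obtain $\Omega$, $y$ and $z$. For every $v\in V^+$, the blossom edges contain a perfect matching of $V^+-v$ that attains equality in (1). So the maximum weight of a perfect matching of $V^+-v$ is $\mathrm{val}(y,z)-y(v)$. Since $n$ is even and the weights are nonnegative, this maximum is $\nu(x,\{v\})$ for $v\in V$, and is $\nu(x)$ for $v=r$. Therefore
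$$y(v)=\mu(v)+y(r),\qquad\nu(x)=\mathrm{val}(y,z)-y(r).$$

Let $Z(B)=\sum_{B'\supseteq B}z(B')$, and let $B_{uv}$ be the smallest blossom containing $u$ and $v$. Then $\phi(u,v)\le2y(r)+Z(B_{uv})$, with equality on blossom edges.

Call a blossom *big* if it contains $r$ or has more than $\lambda$ vertices. For $v\in V$, let $B(v)$ be the smallest big blossom containing $v$, and let $t=2y(r)+Z(B(v))$. The blossom $B(v)$ is connected by edges with $\phi\ge t$. The largest blossom containing $v$ that is not big, which may be trivial, is left only by edges with $\phi\le t$. So $\theta(v)=t$, and
$$q(v)=y(v)+\tfrac12\sum_{B\ni v,\ B\text{ big}}z(B).$$

Let $z'$ be the restriction of $z$ to the blossoms that are not big. Then $qz'(e)\ge yz(e)\ge x(e)$ for every edge within $V$. Summing over $V$,
$$\mathrm{val}(q,z')=\mathrm{val}(y,z)-y(r)+\tfrac12\sum_{B\not\ni r,\ B\text{ big}}z(B)=\nu(x)+\tfrac12\sum_{B\not\ni r,\ B\text{ big}}z(B).$$
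It remains to bound the last sum by $\rho n/\lambda$.

Let $B$ be a minimal big blossom that avoids $r$. There are at most $n/\lambda$ of these, and every blossom in the sum contains one. Let $B'$ be the smallest blossom containing $B$ and $r$. The blossoms that contain $B$ and avoid $r$ have total $z$-value $Z(B)-Z(B')$.

The blossom $B$ has more than $\lambda$ vertices and is connected by $E_B$. Since $x$ is $\rho$-bounded, some $(u,v)\in E_B$ has $x(u,v)\le\rho$. This edge has slack zero, the edge $(u,r)$ has nonnegative slack, and $y(r)\le y(v)$. So
$$y(u)+y(v)+Z(B)\le\rho,\qquad0\le y(u)+y(r)+Z(B')\le y(u)+y(v)+Z(B').$$
It follows that $Z(B)-Z(B')\le\rho$, which proves (i). ◀

## 5 Other Matching Problems

We now remove the assumptions of Section 3 and complete the proof of Theorem 1. If $m<200n^{3/2}$, we run the algorithm of [8]. Its $O(\sqrt n\,m\log(nC))$ running time is $O(nm^{2/3}\log(nC))$ in this range. So the bound of Theorem 1 holds for MWPM in every graph that has a perfect matching.

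### 5.1 Maximum Weight Matching

Take two copies of $G$, and join the two copies of each vertex by an edge of weight zero. The new graph has $2n$ vertices, $2m+n$ edges and a perfect matching. Its maximum weight perfect matchings have weight $2\nu(w)$, and each of them restricts to a maximum weight matching in either copy. This proves Theorem 1 for MWM.

With unit weights, the same reduction tests whether $G$ has a perfect matching. This completes the proof for MWPM. Negating the weights gives minimum weight perfect matching.

### 5.2 Matchings of a Given Size

To find a maximum weight matching with exactly $F$ edges, add $n-2F$ new vertices. Join each of them to every original vertex by an edge of weight zero. A perfect matching of the new graph uses exactly $F$ original edges, and every matching with $F$ edges extends to a perfect one. The new graph has at most $2n$ vertices and $O(n^2)$ edges. So Theorem 1 solves this problem in $O(n^{7/3}\log^2n\,\log(nC))$ expected time.

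## References

1. S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In *SOSA*, 2024.
2. A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. In *FOCS*, 2024.
3. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.
4. J. Chuzhoy and S. Khanna. Maximum bipartite matching in $n^{2+o(1)}$ time via a combinatorial algorithm. In *STOC*, 2024.
5. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.
6. M. Cygan, H. N. Gabow, and P. Sankowski. Algorithmic applications of Baur-Strassen's theorem: shortest cycles, diameter, and matchings. *J. ACM*, 62, 2015.
7. R. Duan and S. Pettie. Linear-time approximation for maximum weight matching. *J. ACM*, 61, 2014.
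8. R. Duan, S. Pettie, and H.-H. Su. Scaling algorithms for weighted matching in general graphs. *ACM Trans. Algorithms*, 14, 2018.
9. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B:125–130, 1965.
10. H. N. Gabow. Data structures for weighted matching and extensions to $b$-matching and $f$-factors. *ACM Trans. Algorithms*, 14, 2018.
11. H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for general graph-matching problems. *J. ACM*, 38:815–853, 1991.
12. A. V. Goldberg, H. Kaplan, S. Hed, and R. E. Tarjan. Minimum cost flows in graphs with unit capacities. In *STACS*, pages 406–419, 2015.
13. B. Haeupler, Y. Jiang, and T. Saranurak. Combinatorial minimum cost flow in almost-linear time on dense graphs. arXiv:2610.32556, 2026.
14. D. Harel and R. E. Tarjan. Fast algorithms for finding nearest common ancestors. *SIAM J. Comput.*, 13:338–355, 1984.
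15. D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.
16. C.-C. Huang and T. Kavitha. New algorithms for maximum weight matching and a decomposition theorem. *Math. Oper. Res.*, 42, 2017.
17. M.-Y. Kao, T.-W. Lam, W.-K. Sung, and H.-F. Ting. A decomposition theorem for maximum weight bipartite matchings. *SIAM J. Comput.*, 31, 2001.
18. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge Univ. Press, 1989.
19. OpenAI. Almost-linear-time maximum-cardinality matching in general graphs. Preprint, github.com/openai/math, 2026.
20. S. Pettie. A simple reduction from maximum weight matching to maximum cardinality matching. *Inform. Process. Lett.*, 112, 2012.
21. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
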